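# The Order of Continuously Scheduled Causal Ideal Internal Dynamics Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan and Cai generate the ideal internal dynamics (IID) of an unstable $n$-dimensional equation with $n+m+1$ states, provided that its matrix is cyclic and each component of the forcing comes from a nonresonant exosystem with $m$ modes. We ask how much of this economy survives when the matrix varies. We consider linear generators that accept $n$ forcing components, depend continuously on a parameter, and are stable and exact at each fixed parameter value. For a compact family of normal matrices with fixed simple eigenvalues, every such generator has order $\Omega(m+n\sqrt m)$. Conversely, order $O(m+n\sqrt m)$ suffices for every compact nonresonant family whose eigenvalues are simple and either fixed or real. For an arbitrary compact nonresonant family of cyclic matrices with $d$ parameters, order $m+(d+1)n$ suffices.

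**Keywords:** Nonminimum-phase systems, ideal internal dynamics, gain scheduling, minimal order.

## I. Introduction

To track an output reference with a nonminimum-phase plant, one needs a bounded solution of its unstable internal dynamics. Such a solution is known as the ideal internal dynamics (IID) [2]. It can be computed offline when the future forcing is available [3]. Online, it must be produced by a causal system, called an IID generator.

Suppose that the internal dynamics have dimension $n$, and that each of the $n$ components of the forcing is a combination of $m$ known modes. One may estimate all $nm$ exosystem states and multiply them by the solution of a Sylvester equation [4]. A dynamic generator that uses the inverse of the system matrix was given in [5]. Quan and Cai [1, Theorem 4] showed that $n+m+1$ states are enough if the system matrix is cyclic, however many forcing components there are. They also proposed their generator for slowly time-varying matrices, and simulated a small variation of a $2\times2$ matrix. For larger variations the gains must follow the matrix. This leads to the following problem.

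*Scheduled IID Problem: Given a compact family of cyclic matrices $A(\theta)$, find a generator of least order whose coefficients are continuous in $\theta$, and which is stable and exact for every fixed $\theta$.*

It is classical that pointwise designs may fail to depend continuously on parameters. In particular, reduction to a single input and pole assignment can fail for families of systems, while dynamic feedback restores pole assignment [6]–[8]. Continuous feedback over intervals and circles was studied recently in [9]. Lower bounds on the order of an internal model in one fixed controller appear in [10]. To our knowledge, none of this work determines how many states the continuity of a schedule costs.

In this paper we determine that cost, up to a constant factor, for a class of families that includes all those with fixed simple eigenvalues or with real simple eigenvalues. The worst-case order is
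$$\Theta(m+n\sqrt m).$$
For $m=n$ this is $\Theta(n^{3/2})$, compared with $2n+1$ for one matrix and $n^2$ for the Sylvester approach. The lower bound is topological and assumes nothing about the internal structure of the linear generator. The upper bound uses about $\sqrt m$ copies of the state space and about $1+n/\sqrt m$ copies of the internal model.

## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

Let $X$ be a compact metric space and let $A:X\to\mathbb R^{n\times n}$ be continuous. Consider
$$\dot\eta=A(\theta)\eta+\xi,\qquad q(d/dt)\,\xi=0,\qquad \xi(t)\in\mathbb R^n. \tag{1}$$
Here $q$ is a real monic polynomial of degree $m\ge1$ with simple roots on the imaginary axis. This is the setting of [1, Theorem 4] with $n$ independent forcing directions. Throughout, the family is *nonresonant*: no root of $q$ is an eigenvalue of any $A(\theta)$. A matrix is *cyclic* if each eigenvalue has geometric multiplicity one. Equivalently, it is controllable from some real vector [1, Lemma 1].

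A *scheduled generator of order $N$* is a system
$$\dot x=F(\theta)x+B(\theta)\xi,\qquad \hat\eta=C(\theta)x,\qquad x(0)=0\in\mathbb R^N, \tag{2}$$
with continuous real coefficients, such that for every fixed $\theta\in X$:

i) $F(\theta)$ is Hurwitz;

ii) $\dot{\hat\eta}-A(\theta)\hat\eta-\xi\to0$ for every $\xi$ in (1).

These are the frozen-time conditions from which the analysis of slowly varying systems starts [11]. We often omit $\theta$.

The family is *separated* if there is an angle $\alpha\in(-\pi/2,\pi/2)$ such that, for every $\theta$, the $n$ numbers $\operatorname{Im}(e^{-\mathrm j\alpha}\lambda_i(A(\theta)))$ are distinct. Families with fixed simple eigenvalues are separated, by a generic choice of $\alpha$. So are families with real simple eigenvalues, by $\alpha=\pi/4$. Every member of a separated family is cyclic.

### B. Preliminary Results

Put $H(s)=C(sI-F)^{-1}B$ and
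$$T(s)=I-(sI-A)H(s)=I-CB-(CF-AC)(sI-F)^{-1}B. \tag{3}$$

*Lemma 1.* Assume i). Then ii) holds if and only if $H(\mu)=(\mu I-A)^{-1}$ at every root $\mu$ of $q$. In that case $N\ge n$, and the normal rank of $T$ is at most $N/m$. Moreover,
$$\ell A=\lambda\ell,\quad \operatorname{Re}\lambda>0\quad\Longrightarrow\quad \ell\, T(\lambda)=\ell. \tag{4}$$

*Proof.* The stable transfer function from $\xi$ to the residual in ii) is $-T$. Hence ii) means that $T(\mu)=0$ at every root. Then $H(\mu)$ is invertible, so $N\ge n$. A nonzero $r\times r$ minor of $T$ is a polynomial of degree at most $N$ divided by $\det(sI-F)$. It vanishes to order at least $r$ at $m$ points, so $rm\le N$. Finally, (4) follows from (3). $\square$

We also use a standard fact [8]. If $(A,B)$ is a continuous family of stabilizable pairs, then the stabilizing solution $P$ of $A^*P+PA-PBB^*P+I=0$ is continuous.

## III. A Lower Bound on the Order

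Let $n\ge2$, $k=\lfloor n/2\rfloor$, and $\lambda_i=1+\mathrm j\,i$ for $i=1,\dots,k$. For a unitary matrix $U\in \mathrm U(k)$, put
$$Z=U^*\operatorname{diag}(\lambda_1,\dots,\lambda_k)U,\qquad A_U=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}, \tag{5}$$
with real and imaginary parts taken entrywise. If $n$ is odd, append the diagonal block $[1]$. Let $X_n$ be the set of these matrices, each serving as its own parameter.

All members of $X_n$ are normal and have the same simple eigenvalues. By [1], each of them separately has a generator of order $n+m+1$.

*Theorem 1.* For every $q$ as in (1), every scheduled generator for $X_n$ has order
$$N\ge\max\Big\{n,\ m,\ \tfrac1{19}\lfloor n/2\rfloor\sqrt m\Big\}.$$

*Proof.* See Appendix A.

The idea is as follows. By Lemma 1, the residual passes through at most $p=\lfloor N/m\rfloor$ channels. By (4), every unstable left eigenvector is coupled to these channels. We show that the couplings can be described by $O(pN)$ parameters. On the other hand, a cohomological argument shows that about $n^2$ parameters are needed to follow the eigenvectors over $X_n$. Hence $N^2/m$ is at least a constant multiple of $n^2$.

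*Remark 1.* The channels need not form a vector bundle over $X_n$. The rank of $T$ can drop, and zeros can move between the factors of $T$ as the parameter changes. The usual bundle obstruction therefore does not apply. The constructions of the next section exploit this freedom.

## IV. Scheduled Generators of Low Order

Our constructions use a nonminimal realization of $(sI-A)^{-1}$ that can be stabilized through few channels. A *dilation of size $\nu$ with $p$ channels* consists of continuous matrices $\Phi,b,c,\beta,\gamma$, with $\Phi$ of size $\nu\times\nu$ and $\beta$ of size $\nu\times p$, such that
$$c(sI-\Phi)^{-1}b=(sI-A)^{-1},\qquad F_0=\Phi-\beta\gamma\ \text{ is Hurwitz}. \tag{6}$$

*Lemma 2.* A real dilation of size $\nu$ with $p$ channels yields a scheduled generator of order $\nu+pm$. A complex one yields a scheduled generator of order $2(\nu+pm)$.

*Proof.* Choose distinct negative numbers $s_1,\dots,s_m$ whose moduli exceed the norms of $A$, $\Phi$ and $F_0$ on $X$. Write
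$$f(s)=\frac{q(s)}{\prod_l(s-s_l)}=1+\sum_l\frac{f_l}{s-s_l}.$$
By nonresonance, $f(A)$ is invertible. Put $V(s)=c(sI-\Phi)^{-1}\beta$ and $W(s)=\gamma(sI-F_0)^{-1}b$. The resolvent identity gives
$$E(s):=(sI-A)^{-1}-c(sI-F_0)^{-1}b=V(s)W(s).$$
Define
$$H(s)=\Big[c\,f(F_0)(sI-F_0)^{-1}b-\sum_l\frac{f_lV(s_l)W(s_l)}{s-s_l}\Big]f(A)^{-1}.$$
This formula is a continuous stable realization with $\nu+pm$ states. Apply the identity
$$f(s)(sI-M)^{-1}=f(M)(sI-M)^{-1}+\sum_l\frac{f_l(s_lI-M)^{-1}}{s-s_l}$$
to $M=A$ and to $M=F_0$. It gives
$$(sI-A)^{-1}-H(s)=f(s)E(s)f(A)^{-1}.$$
The function $E$ has no pole at a root of $q$, so the right side vanishes there. Lemma 1 now applies. In the complex case, split the state into real and imaginary parts and output the real part. $\square$

The next lemma joins $K$ designs, each of which uses few channels only on part of $X$.

*Lemma 3.* For $a=1,\dots,K$, let $L_a,\beta_a,\gamma_a$ be continuous real or complex matrices of sizes $n\times n$, $n\times p$ and $p\times n$. Suppose that every $A-L_a$ is Hurwitz on $X$, and that at each $\theta$ we have $L_a=\beta_a\gamma_a$ for at least one $a$. Then there is a dilation of size $Kn$ with $p$ channels, in which
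$$b=\operatorname{col}(I,\dots,I),\qquad c=[0\ \cdots\ 0\ \ I],\qquad \beta=\operatorname{col}(\beta_1,\dots,\beta_K).$$
The matrix $F_0$ is block triangular with diagonal blocks $A-L_a$. The matrix $\Phi$ depends only on $A$, the $L_a$ and the products $\beta_a\gamma_{a'}$.

*Proof.* With $z_0=0$ and $x_a=z_a-z_{a-1}$, consider
$$\dot z_a=Az_a+\xi-v_a,\qquad v_a=L_ax_a+\beta_ae_{a-1},\qquad e_a=e_{a-1}+\gamma_ax_a.$$
In stacked form these equations read
$$\dot z=F_0z+b\xi-\beta e_0,\qquad e_K=e_0+\gamma z,$$
which defines $F_0$ and $\gamma$. The matrix $F_0$ has the stated triangular form. Choose $e_0=-\gamma z$. Then $e_K=0$, and the state matrix becomes $\Phi=F_0+\beta\gamma$.

Fix $\theta$ and an index $a$ with $L_a=\beta_a\gamma_a$. Then $v_a=\beta_ae_a$. Since $e_i=-\sum_{l>i}\gamma_lx_l$, all of $v_a,\dots,v_K$ are linear functions of $x_{a+1},\dots,x_K$. Thus the equations
$$\dot x_i=Ax_i+v_{i-1}-v_i,\qquad i>a,$$
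form a closed homogeneous system. From zero initial state its solution is zero, so $v_K=0$. This also holds when $a=K$. Hence $\dot z_K=Az_K+\xi$, which proves (6). $\square$

*Theorem 2.* If $X$ has covering dimension at most $d$ and every $A(\theta)$ is cyclic, then there is a scheduled generator of order $m+(d+1)n$.

*Proof.* Each point has a neighborhood on which one constant vector makes $A$ controllable. By [12], this cover has an open refinement that consists of $d+1$ families of pairwise disjoint sets. Let $O_a$ be the union of the $a$th family. It carries a locally constant vector $b_a$ with $(A,b_a)$ controllable.

Choose continuous functions $\varphi_a:X\to[0,1]$, supported in $O_a$, with $\max_a\varphi_a=1$. Put $\beta_a=\varphi_ab_a$, extended by zero. The pair $(A,[\beta_a\ \ (1-\varphi_a)I])$ is controllable everywhere. With its Riccati solution $P_a$, set
$$\gamma_a=\beta_a^TP_a,\qquad L_a=\beta_a\gamma_a+(1-\varphi_a)^2P_a.$$
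Now apply Lemmas 3 and 2 with $p=1$. $\square$

Thus one copy of the internal model always suffices for a cyclic family, if enough other states are added. When $d$ is of order $n^2$, Theorem 2 adds of order $n^3$ states. For separated families we can do much better by applying Lemma 3 to each eigenvalue separately.

*Theorem 3.* For a separated family and any integer $1\le p\le n$, there is a scheduled generator of order $2(n\lceil n/p\rceil+pm)$. In particular, there is one of order at most $4n\sqrt m+2n+2m$.

*Proof.* See Appendix B.

Combining the two bounds gives the main result.

*Theorem 4.* Fix $n\ge2$ and $q$. Let $N^*$ be the least integer such that every separated nonresonant family of $n\times n$ matrices has a scheduled generator of order at most $N^*$. Then
$$\tfrac1{58}\,(m+n\sqrt m)\le N^*\le6\,(m+n\sqrt m).$$

*Proof.* The family $X_n$ is separated, and $\lfloor n/2\rfloor\ge n/3$. Theorem 1 gives $m\le N^*$ and $n\sqrt m\le57N^*$. Theorem 3 gives the upper bound. $\square$

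*Remark 2.* These results count states. They do not bound the size of the gains or the work needed to evaluate them. The constants are not optimized, and the bound of Theorem 1 exceeds $n+m+1$ only for large $n$ and $m$. That theorem does not cover nonlinear generators, discontinuous schedules, or gains that depend explicitly on time. Vector forcing is also essential: for one scalar forcing term, an observer with $m$ states suffices.

## V. Examples

*Example 1.* Let
$$A(\theta)=\begin{bmatrix}2&\cos\theta\\ \sin\theta&2\end{bmatrix},\qquad -\frac\pi4\le\theta\le\frac{3\pi}4.$$
Every $A(\theta)$ is cyclic, and both eigenvalues are unstable. The generator of [1] contains the equation $\dot{\hat\eta}=A\hat\eta+L_{12}e+\xi$ with a scalar $e$. It can be stable only if $(A,L_{12})$ is controllable. For $L_{12}=(l_1,l_2)^T$,
$$\det[L_{12}\ \ AL_{12}]=l_1^2\sin\theta-l_2^2\cos\theta.$$
This form is negative definite at one endpoint and positive definite at the other. Hence that generator has no continuous schedule here. Theorem 2 gives a scheduled generator of order $m+4$, which is one state more.

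*Example 2.* On $X_n$, one might try to repair the generator of [1] by taking $e\in\mathbb R^p$, with one internal model for each component. Let $\ell_1$ be a left eigenvector for $\lambda_1$. Stability requires $\ell_1L_{12}\neq0$ throughout $X_n$. This is a nowhere-zero section of $p$ copies of a tautological line bundle, or its dual, on the flag manifold $X_n$. The first Chern class $x$ of this bundle satisfies $x^{k-1}\ne0$, so $p\ge k$. This repair therefore needs at least $\lfloor n/2\rfloor m$ states, whereas Theorem 3 uses $O(m+n\sqrt m)$.

## VI. Conclusions

For linear generators with vector forcing, the order $n+m+1$ of [1] cannot be kept, even up to a constant factor, under continuous scheduling. The worst-case order for separated families is $\Theta(m+n\sqrt m)$. For cyclic families with a bounded number of parameters, order $m+O(n)$ remains possible. Whether $O(m+n\sqrt m)$ suffices for all cyclic families, whose eigenvalues may collide or wind around one another, is left open.

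## VII. Appendix

### A. Proof of Theorem 1

We borrow three techniques: resolution by chains of subspaces [13], the dimension count for flags in a rigid quiver representation (compare [14]), and the cohomological index of a group action [15].

Let $\mathcal H_r$ be the Hardy space $H^2$ of $\mathbb C^r$-valued functions on the unit disc. Let $Sf=(f-f(0))/z$ be the backward shift. The McMillan degree of a bounded analytic matrix function $R$ is
$$\deg R=\dim\operatorname{span}\{S^jRv:\ j\ge1,\ v\text{ constant}\}.$$
Such a function is *inner* if its boundary values are isometries. By the Beurling–Lax theorem [16], every nonzero closed subspace of $\mathcal H_n$ that is invariant under multiplication by $z$ equals $\Theta\mathcal H_r$. Here $\Theta$ is an $n\times r$ inner function, unique up to a constant unitary right factor.

Given $1\le p\le n$ and $N$, let $\mathcal P$ be the set of these subspaces with $r\le p$ and $\deg\Theta\le N$. Give $\mathcal P$ the topology of locally uniform convergence of $\Theta$, modulo unitary factors, with different $r$ in different components.

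*Lemma 4.* The space $\mathcal P$ is compact and metrizable, and inclusion is a closed relation on it. If a bounded analytic $n\times n$ function $T\ne0$ has degree at most $N$ and normal rank at most $p$, then $M(T)=\overline{T\mathcal H_n}$ belongs to $\mathcal P$. The relation $M(T)\subseteq M$ is closed under uniform convergence of $T$ and convergence of $M$.

*Proof.* The inner functions of degree at most $N$ are exactly the functions $D+zC(I-zF)^{-1}B$ with $N$ states and isometric system matrix $\left[\begin{smallmatrix}F&B\\C&D\end{smallmatrix}\right]$. These matrices form a compact set, which proves compactness and metrizability.

An inclusion means $\Theta'=\Theta G$ with $\|G\|_\infty=1$. Likewise, $M(T)\subseteq\Theta\mathcal H_r$ means $T=\Theta R$ with $\|R\|_\infty=\|T\|_\infty$. Both relations are closed by Montel's theorem.

Write $M(T)=\Theta\mathcal H_r$. The range of $\Theta(z)$ lies in that of $T(z)$, so $r\le p$. Let $\mathcal K$ be the span of the $S^jTv$, $j\ge1$. The identity $S(Tf)=T\,Sf+(ST)f(0)$ shows that $M(T)+\mathcal K$ is $S$-invariant. Each $S^j\Theta v$ with $j\ge1$ lies in this space and is orthogonal to $M(T)$. Hence $\deg\Theta\le\dim\mathcal K\le N$. $\square$

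*Lemma 5.* Let $M_1\subsetneq\dots\subsetneq M_L=\Theta\mathcal H_r$ be a chain in $\mathcal P$, and write $M_a=\Theta G_a\mathcal H_{r_a}$ with $G_a$ inner. Then $L\le p(N+1)$. For fixed points $w_1,\dots,w_k$ in the disc, the arrays
$$\big(G_a(w_i)G_a(w_j)^*\big)_{a,i,j} \tag{7}$$
arising from all such chains lie in finitely many semialgebraic sets of real dimension at most $4pN+p^2$.

*Proof.* The adjoint of multiplication by $\Theta$ commutes with $S$ and sends $\Theta G_av$ to $G_av$. Thus $\deg G_a\le N$.

Let $\mathcal M_a$ be the module of polynomial vectors in $G_a\mathcal H_{r_a}$. Take a right coprime polynomial fraction $G_a=PQ^{-1}$. Then $Q$ is invertible on the closed disc, and the maximal minors of $P$ have degree at most $N$ [17]. So the columns of $P$ lie in $\mathcal M_a$, and $\mathcal M_a$ has rank $r_a$ and is dense in $G_a\mathcal H_{r_a}$.

Let $d_a$ be the largest degree of a maximal minor of a basis of $\mathcal M_a$. Since $P$ is a polynomial multiple of that basis, $0\le d_a\le N$. A strict inclusion between modules of equal rank changes this degree. Hence the pairs $(r_a,d_a)$ are distinct, and $L\le p(N+1)$.

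Fix these pairs. We have $(r_L,d_L)=(r,0)$, and we put $r_0=d_0=0$. Let $J=N+1$, and let $\Pi_J$ be the space of polynomial $r$-vectors of degree less than $J$. A column-reduced basis [17] shows that
$$W_a=\mathcal M_a\cap\Pi_J,\qquad W_a'=\mathcal M_a\cap\Pi_{J+1}$$
have dimensions $r_aJ-d_a$ and $r_a(J+1)-d_a$, and that $W_a$ generates $\mathcal M_a$. Both maps $1,z:\Pi_J\to\Pi_{J+1}$ send $W_a$ into $W_a'$. Let $\mathcal V$ be the variety of all pairs of flags with these dimensions and this property.

The group $GL(\Pi_J)\times GL(\Pi_{J+1})$ acts on the space $\mathcal R$ of pairs of linear maps $\Pi_J\to\Pi_{J+1}$. An element that fixes $(1,z)$ satisfies $g(z^jv)=z^jg(v)$ for $j\le J$. So $g(v)$ is constant for constant $v$, and the stabilizer is $GL_r$. The orbit of $(1,z)$ has dimension
$$r^2J^2+r^2(J+1)^2-r^2=2r^2J(J+1)=\dim\mathcal R.$$

Let $\sigma_a$ and $\tau_a$ be the dimension jumps of the two flags. Consider the variety of all pairs of flags together with a pair of maps that respects them. It is a vector bundle over a product of flag manifolds, of total dimension
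$$\dim\mathcal R+\sum_{a<b}(\sigma_a\sigma_b+\tau_a\tau_b-2\sigma_a\tau_b).$$
Over the orbit of $(1,z)$, every fiber of its projection to $\mathcal R$ is isomorphic to $\mathcal V$. So the displayed sum bounds $\dim_{\mathbb C}\mathcal V$.

Put $\rho_a=r_a-r_{a-1}$ and $\delta_a=d_a-d_{a-1}$. Then $\sigma_a=J\rho_a-\delta_a$ and $\tau_a=\sigma_a+\rho_a$. The sum equals
$$\sum_{a<b}(\delta_a\rho_b-\rho_a\delta_b+\rho_a\rho_b)=\sum_a\rho_a(d_{a-1}+d_a)+\sum_{a<b}\rho_a\rho_b\le2pN+\frac{p^2}2.$$

Finally, the flags determine the array (7), and this dependence is semialgebraic. Indeed, $G_a$ is described by an isometric system matrix. A vector $f\in\Pi_J$ lies in $G_a\mathcal H_{r_a}$ exactly when $f=G_ag$ for a polynomial $g$ of degree less than $J$, because the adjoint of multiplication by $G_a$ does not raise degrees. The Tarski–Seidenberg theorem therefore applies. Semialgebraic maps do not increase dimension. $\square$

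We use Čech cohomology with real coefficients and three standard results.

- **(T1)** A continuous surjection of compact metric spaces with contractible fibers induces an isomorphism in cohomology (Vietoris–Begle [18]).
- **(T2)** If a torus $\mathbb T$ acts on a compact metric space $Q$ with finite stabilizers, then $H^*_{\mathbb T}(Q)\cong H^*(Q/\mathbb T)$ [19].
- **(T3)** Let $\mathbb T$ be a subtorus of the diagonal torus of $\mathrm U(k)$. Identify $H^*(B\mathbb T)$ with the polynomials on its Lie algebra, linear forms having cohomological degree two. The kernel of $H^*(B\mathbb T)\to H^*_{\mathbb T}(\mathrm U(k))$ is generated by the restrictions of the elementary symmetric polynomials $e_1,\dots,e_k$ (Cartan [20]).

*Proof of Theorem 1.* By (4), $T\ne0$. Lemma 1 gives $N\ge n$ and $p:=\lfloor N/m\rfloor\ge1$. If $p\ge k$, then $N\ge km$ and we are done. Assume $p<k$.

*Step 1: A space of chains.* Map the right half-plane onto the disc by a Möbius transformation, and let $w_i$ be the image of $\lambda_i$. The function (3) for $A_U$ becomes a function $T_U$ that is continuous in $U$ in the supremum norm. By Lemmas 1 and 4, $M(T_U)\in\mathcal P$.

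Let $Y$ be the set of pairs $(U,\mu)$, where $\mu$ is a probability measure supported on a chain in $\mathcal P$ all of whose members contain $M(T_U)$. Use the weak topology on measures. By Lemma 5, $\mu$ has at most $L_0=p(N+1)$ atoms. By Lemma 4, $Y$ is compact.

The fiber of $Y\to\mathrm U(k)$ over $U$ is contractible. Indeed, $M(T_U)$ can be added to every chain in that fiber, so the fiber is star-shaped about the point mass at $M(T_U)$.

A diagonal unitary matrix $D$ satisfies $A_{DU}=A_U$. So the diagonal torus acts on $Y$ by $(U,\mu)\mapsto(DU,\mu)$.

*Step 2: An equivariant map with small image.* Let $u_i$ be the $i$th row of $U$. Then $\ell_i=(u_i,\mathrm ju_i)$, followed by a zero if $n$ is odd, is a left eigenvector of $A_U$ for $\lambda_i$. For $M=\Theta\mathcal H_r\supseteq M(T_U)$, define the Hermitian matrix
$$\Gamma(U,M)=\big(\ell_i\Theta(w_i)\Theta(w_j)^*\ell_j^*\big)_{i,j=1}^k.$$
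It has rank at most $p$. Its diagonal entries are positive, because $T_U=\Theta R$ and $\ell_iT_U(w_i)=\ell_i$. Also $\Gamma(DU,M)=D\,\Gamma(U,M)D^*$. Hence
$$\Psi(U,\mu)=\Big(\int\Gamma(U,M)^{\otimes h}\,d\mu(M)\Big)_{h=1}^{2L_0}$$
is a continuous equivariant map into a finite-dimensional representation. Put $Q=\Psi(Y)$.

A value of $\Psi$ is a polynomial function of three sets of data: the rows $\ell_i\Theta(w_i)$ for the largest member of the chain, the array (7), and the weights of $\mu$. So $Q$ lies in a semialgebraic set of dimension at most
$$2kp+(4pN+p^2)+p(N+1)\le8pN, \tag{8}$$
where we used $p<k\le N/2$.

*Step 3: A subtorus with finite stabilizers.* Suppose that the group $\exp(\mathrm jt\operatorname{diag}x)$, $t\in\mathbb R$, fixes $\Psi(U,\mu)$. The moments up to order $2L_0$ distinguish probability measures with at most $L_0$ atoms. So this group preserves the distribution of $\Gamma$ under $\mu$. Being connected, it fixes each atom $\Gamma$.

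Thus $\Gamma_{ij}=0$ whenever $x_i\ne x_j$. Every resulting diagonal block is nonzero, and $\operatorname{rank}\Gamma\le p$. Hence $x\in\mathbb R^k$ has at most $p$ distinct coordinates.

Such vectors form a finite union of subspaces of dimension at most $p$. Choose a rational subspace of dimension $\kappa=k-p$ that meets each of them only at zero. Let $\mathbb T$ be the corresponding subtorus. It acts on $Q$ with finite stabilizers.

*Step 4: Cohomology.* Invariant polynomials embed $Q/\mathbb T$ in a semialgebraic set of dimension at most $8pN$, by (8). By (T2), $H^j_{\mathbb T}(Q)=0$ for $j>8pN$. The map $H^*(B\mathbb T)\to H^*_{\mathbb T}(Y)$ factors through $H^*_{\mathbb T}(Q)$, so it vanishes in these degrees.

The actions on $Y$ and $\mathrm U(k)$ are free. Applying (T1) to their orbit spaces gives $H^*_{\mathbb T}(Y)\cong H^*_{\mathbb T}(\mathrm U(k))$. By (T3), every homogeneous polynomial on the Lie algebra of $\mathbb T$ of degree greater than $\Delta=4pN$ lies in the ideal $(e_1,\dots,e_k)$.

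*Step 5: Counting.* By induction on the degree, the polynomials of degree at most $2\Delta$ are spanned by products
$$g\,e_1^{a_1}\cdots e_k^{a_k},\qquad \deg g\le\Delta,\qquad \sum_i i\,a_i\le2\Delta.$$
For every $t>0$, the number of exponent vectors is at most
$$e^{2\Delta t}\prod_{i\ge1}(1-e^{-it})^{-1}\le\exp\Big(2\Delta t+\frac{\pi^2}{6t}\Big).$$
The minimum of the right side is $\exp(\pi\sqrt{4\Delta/3})$. There are $\kappa$ variables, and $\kappa\le\Delta$. Comparing dimensions gives
$$\Big(\frac32\Big)^{\kappa}\le\prod_{i=1}^{\kappa}\frac{2\Delta+i}{\Delta+i}=\frac{\binom{2\Delta+\kappa}{\kappa}}{\binom{\Delta+\kappa}{\kappa}}\le\exp\big(\pi\sqrt{4\Delta/3}\big).$$
Therefore $\kappa\le9\sqrt\Delta$, and
$$k\le p+18\sqrt{pN}\le\frac{19N}{\sqrt m}.\qquad\square$$

### B. Proof of Theorem 3

Put $K=\lceil n/p\rceil$. Split the columns of $I_n$ into $n\times p$ blocks $E_1,\dots,E_K$, padding the last with zeros.

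*Step 1: One eigenvalue.* For a unit row vector $u\in\mathbb C^n$, put
$$L_a=1,\qquad \beta_a=uE_a,\qquad \gamma_a=\frac{\beta_a^*}{\max\{\|\beta_a\|^2,1/K\}}.$$
Some block has $\|\beta_a\|^2\ge1/K$, and for it $\beta_a\gamma_a=1$. Apply Lemma 3, which does not use nonresonance, to the scalar matrix $0$ over the unit sphere. We obtain a continuous $K\times K$ matrix $\Phi_0(u)$ and constant vectors $b_0,c_0$ with three properties:

a) $\Phi_0(e^{\mathrm jt}u)=\Phi_0(u)$ for real $t$;

b) $c_0(sI-\Phi_0)^{-1}b_0=1/s$;

c) the only possible uncontrollable eigenvalue of $(\Phi_0,\operatorname{col}(uE_1,\dots,uE_K))$ is $-1$.

Property c) holds because feedback moves all eigenvalues to $-1$. Let $\Lambda=\max_u\|\Phi_0(u)\|$.

*Step 2: Moving the spectrum into a thin strip.* Let $\Sigma(u)$ be the set of imaginary parts of the eigenvalues of $\Phi_0(u)$. For $0<\varepsilon<1$, define
$$\rho_u(y)=\max\Big\{\varepsilon,\ \min\Big\{1,\ 2-\frac{\operatorname{dist}(y,\Sigma(u))}{\varepsilon}\Big\}\Big\},\qquad \psi_u(z)=\operatorname{Re}z+\mathrm j\int_0^{\operatorname{Im}z}\rho_u(y)\,dy.$$
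The map $\psi_u$ is a homeomorphism of $\mathbb C$ that fixes every real point. On the disc of radius $\varepsilon$ about each eigenvalue it is a translation, hence holomorphic. So $\Phi_1(u)=\psi_u(\Phi_0(u))$ is defined by the Cauchy integral. It is continuous in $u$, because the contour can be kept fixed locally.

The matrix $\Phi_1$ also has properties a)–c). Property a) is immediate. Property b) for $\Phi_0$ gives $c_0g(\Phi_0)b_0=g(0)$ for every $g$ holomorphic near the spectrum, and $\psi_u(0)=0$. For c), note that $\Phi_0=\psi_u^{-1}(\Phi_1)$. The two matrices therefore have the same left eigenvectors, and $\psi_u(-1)=-1$.

In addition, every eigenvalue of $\Phi_1$ has imaginary part at most $\varepsilon(\Lambda+4K)$ in modulus.

*Step 3: All eigenvalues together.* Order the eigenvalues $\lambda_i$ of $A(\theta)$ by $\operatorname{Im}(e^{-\mathrm j\alpha}\lambda_i)$. They and their spectral projectors $P_i$ are then continuous on $X$. Let $u_i$ be a unit left eigenvector for $\lambda_i$. It need not have a continuous choice, but $\Phi_1(u_i)$ is well defined and continuous by a).

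Choose $\zeta=Re^{\mathrm j\alpha}$ with $R>0$ so large that $\operatorname{Re}(\lambda_i-\zeta)<0$ for all $i$ and $\theta$. Put
$$\Phi^{(i)}=\lambda_iI_K+\zeta\,\Phi_1(u_i).$$
The spectrum of $\Phi^{(i)}$ lies within $R\varepsilon(\Lambda+4K)$ of the line $\lambda_i+\zeta\mathbb R$. By separation and compactness, these parallel lines are uniformly apart. Fix $\varepsilon$ so small that the spectra are pairwise disjoint. Define
$$\Phi=\sum_i\Phi^{(i)}\otimes P_i,\qquad b=b_0\otimes I_n,\qquad c=c_0\otimes I_n,\qquad \beta=\operatorname{col}(E_1,\dots,E_K).$$
By b),
$$c(sI-\Phi)^{-1}b=\sum_i\frac{P_i}{s-\lambda_i}=(sI-A)^{-1}.$$

At a fixed $\theta$, use the coordinates $(I_K\otimes u_i)z$, $i=1,\dots,n$. In them $\Phi$ is block diagonal with blocks $\Phi^{(i)}$, and the $i$th block of $\beta$ is $\operatorname{col}(u_iE_1,\dots,u_iE_K)$. Since the spectra are disjoint, every left eigenvector lies in a single block. By c), every uncontrollable eigenvalue has the form $\lambda_i-\zeta$ and is therefore stable.

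Thus $(\Phi,\beta)$ is stabilizable, and the Riccati equation supplies a continuous $\gamma$ satisfying (6). We have a complex dilation of size $Kn$ with $p$ channels. Lemma 2 gives a scheduled generator of order $2(Kn+pm)$.

For $p=\lceil n/\sqrt m\rceil$ we have $K\le\sqrt m+1$ and $pm\le n\sqrt m+m$. This gives the last assertion. $\square$

## References

[1] Q. Quan and K.-Y. Cai, "A new causal ideal internal dynamics generator," arXiv preprint, January 2014.

[2] S. Gopalswamy and J. K. Hedrick, "Tracking nonlinear non-minimum phase systems using sliding control," *Int. J. Control*, vol. 57, 1993.

[3] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[4] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[5] I. A. Shkolnikov and Y. B. Shtessel, "Tracking in a class of nonminimum-phase systems with nonlinear internal dynamics via sliding mode control using method of system center," *Automatica*, vol. 38, 2002.

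[6] R. Bumby, E. D. Sontag, H. J. Sussmann and W. Vasconcelos, "Remarks on the pole-shifting problem over rings," *J. Pure Appl. Algebra*, vol. 20, 1981.

[7] E. Emre and P. P. Khargonekar, "Regulation of split linear systems over rings: coefficient-assignment and observers," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[8] E. D. Sontag, "An introduction to the stabilization problem for parametrized families of linear systems," *Contemp. Math.*, vol. 47, 1985.

[9] M. Schönlein and F. Wirth, "Ensemble feedback methods for families of linear systems," arXiv:2606.22192, 2026.

[10] P. Laakkonen and L. Paunonen, "Reduced order internal models in the frequency domain," arXiv:1610.05517, 2016.

[11] C. A. Desoer, "Slowly varying system $\dot x=A(t)x$," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[12] P. A. Ostrand, "Covering dimension in general spaces," *General Topology Appl.*, vol. 1, 1971.

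[13] V. A. Vassiliev, "Topological order complexes and resolutions of discriminant sets," *Publ. Inst. Math. (Beograd)*, vol. 66, 1999.

[14] P. Caldero and M. Reineke, "On the quiver Grassmannian in the acyclic case," *J. Pure Appl. Algebra*, vol. 212, 2008.

[15] E. Fadell and S. Husseini, "An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems," *Ergodic Theory Dynam. Systems*, vol. 8, 1988.

[16] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[17] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[18] E. H. Spanier, *Algebraic Topology*. McGraw-Hill, 1966.

[19] C. Allday and V. Puppe, *Cohomological Methods in Transformation Groups*. Cambridge University Press, 1993.

[20] W. Greub, S. Halperin and R. Vanstone, *Connections, Curvature, and Cohomology*, vol. III. Academic Press, 1976.
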